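# Lower Bounds and Optimal Scaling Laws for Minibatch Sign Descent and Adam under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

On a linear bigram model with $d$ Zipf-distributed tokens, Kunstner and Bach found that gradient descent takes about $d^{1-\varepsilon}$ steps to reach relative error $\varepsilon$, while sign descent, their proxy for Adam, takes about $\sqrt d$. Their analysis uses exact gradients and a constant step-size. We determine how far this advantage can be pushed with minibatches of $B$ tokens and a free step-size schedule. From a small random initialization, sign descent needs $B\approx d^{1-\varepsilon}$ and $T\approx\min\{\sqrt d,d/B\}$ steps under every schedule, and these resources suffice. We also derive the joint scaling law of Adam in $B$, $T$ and its memory $M=1/(1-\beta_2)$. Its error floor is $1-\log_d(BM)$ under annealed schedules, and no schedule improves on this by more than a constant factor. When $BT\ll d$ and the initialization is random, we obtain the exact optimum over all schedules, and the best memory is $T/\sqrt d$. Counted in samples, the ranking of the optimizers reverses: from a random initialization, Adam needs $\min\{d,d^{3/2-\varepsilon}\}$ samples, whereas stochastic gradient descent attains the optimal $d^{1-\varepsilon}$.

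## 1 Introduction

The heavy tail of word frequencies is a leading explanation for the advantage of Adam (Kingma and Ba, 2015) over gradient descent on language data (Kunstner et al., 2024). Kunstner and Bach (2025) made this explanation quantitative on a linear bigram model with the square loss. When the $k$th token has frequency proportional to $1/k$, gradient descent needs almost $d$ steps to reach a small error. Sign descent ignores the frequencies and needs only $\sqrt d$.

That result leaves room for improvement in two directions. The factor $\sqrt d$ is the price of oscillating with a constant step-size, so a schedule might remove it. The gradients are exact, and one would like the same speed from cheap minibatches. Our goal is to find the limits of both improvements, for sign descent and for Adam itself.

The two questions are linked, because with minibatches a rare token is updated only when it occurs. If it occurs less than once within the memory of the optimizer, every update is a sign step on a single sample, and nothing is learned. If it occurs about once in the whole run, it never sees the step-size decay. Zipf's law spreads its mass evenly over all logarithmic scales of frequency, so both effects appear in the scaling law.

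### 1.1 Contributions

1. We find the optimal scaling of minibatch sign descent over all schedules, from a small random initialization. We analyze the exact dynamics, without a model of the oscillations.
2. We prove lower bounds for Adam with any momentum $\beta_1\le\beta_2$, and match them with one explicit family of schedules. The error floor depends on $B$ and $\beta_2$ only through the memory in tokens, $B/(1-\beta_2)$.
3. We show that memory has a cost when the run is too short to cover the vocabulary. This gives an optimal $\beta_2$ and a polynomial gap in sample complexity in favor of stochastic gradient descent (SGD).

### 1.2 Overview of the results

We scale the batch size, the number of steps and the memory as
$$B=\lceil d^{\,b}\rceil,\qquad T=\lceil d^{\,\tau}\rceil,\qquad M=\frac1{1-\beta_2}=d^{\,\mu},$$
with $b,\mu\ge0$ and $\tau>0$ fixed. Sign descent is the case $\mu=0$.

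**Theorem 1.1 (Informal).** *Let $\mu<\tau$. As $d\to\infty$, the best relative error that Adam can reach by tuning its momentum and schedule is as follows.*

| Regime | Best relative error |
|---|---|
| Zero initialization, or random initialization with $b+\tau>1$ | $(1-b-\mu)_+$ |
| Random initialization, $b+\tau<1$ and $2\tau>1+\mu$ | $1-b-\min\{\mu,\,2\tau-1-\mu\}$ |
| Random initialization, $b+\tau<1$ and $2\tau<1+\mu$ | $1$ |

*The last two lines are optimal over all schedules. So is the first line for sign descent from a random initialization. In its other cases, the first line is optimal over annealed schedules, and optimal up to an absolute constant factor over all schedules.*

A schedule is annealed if each step is either small or followed by a long cooldown (Definition 2.5).

For sign descent, the factor $d^{1-\varepsilon}$ that gradient descent pays in steps is paid in batch size, and longer training does not replace it. From a random initialization, no schedule makes progress in fewer than $\min\{\sqrt d,d/B\}$ steps. The $\sqrt d$ law can therefore be improved exactly when $B\gg\sqrt d$. For Adam the threshold for progress becomes $\min\{\sqrt{dM},d/B\}$, so memory lowers the floor but delays the start of learning.

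### 1.3 Related work

**Scaling laws for bigram models.** Benhaim et al. (2026) extend the results of Kunstner and Bach (2025) to the cross-entropy loss, and Yadav et al. (2025) compare sign descent and normalized gradient descent on a unigram model. Both bigram analyses are deterministic and leave the stochastic case open. Benhaim et al. expect sign descent to lose its advantage there, and we prove a sharp form of this for the square loss. Hutter (2021) and Enoch and Dohmatob (2026) study limits due to sample size and capacity rather than to the optimizer.

**Bias of sign descent and Adam.** It is known that these methods can converge to the wrong point (Reddi et al., 2018; Karimireddy et al., 2019), that signs lead to medians (Chen et al., 2020), and that a large enough $\beta_2$ repairs Adam (Zhang et al., 2022). The closest work to Section 3 is that of Kar (2026). In a softmax unigram model, Kar shows that sign descent drives down the logits of rare tokens, and identifies $(1-\beta_2)/(B\pi_k)$ as the parameter governing the bias of RMSProp. That fixed-point calculation assumes periodic arrivals, no momentum and a small constant step-size. The same parameter governs our floor. We handle random arrivals, momentum, general schedules and finite horizons, and obtain the total error with a matching upper bound.

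**Batch size and memory.** Marek et al. (2025) find empirically that the half-life of the second moment should be held fixed in tokens. They and Srećković et al. (2025) also observe that SGD is competitive at small batch sizes. Our results give a setting in which both statements are theorems. Kim (2026) shows that a long memory can slow Adam down on an instance with rare large gradients. Scaling laws for stochastic sign descent are also available in other models (Kim, Song and Yun, 2026; Wang et al., 2026). We know of no earlier bound over all schedules of the kind proved in Section 4.

## 2 Problem setup

**Problem 2.1 (Online bigram model with square loss).** Let $\pi_k=1/(kz)$ with $z=\sum_{k=1}^d1/k$. Each row $P_i$ of the transition matrix is a permutation of $\pi$. The pair $(i,j)$ has probability $\pi_iP_{ij}$ and loss $\frac12\|W_i-\mathbf e_j\|^2$. Each of the $T$ steps draws $B$ fresh independent pairs. The expected excess loss, divided by its value at $W=0$, is
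$$r_d=\sum_{i=1}^d\pi_i\,\mathcal E_i,\qquad \mathcal E_i=\frac{\mathrm E\|W_i(T)-P_i\|^2}{\|\pi\|^2}.$$

Fix an entry $(i,j)$ and write $w_t=W_{ij}(t)$ and $p=P_{ij}$. Let $N_t$ count the pairs in batch $t$ that start with $i$, and let $Y_t$ count those equal to $(i,j)$. Up to a factor $1/B$, the gradient is
$$g_t=N_tw_{t-1}-Y_t.$$
Step $t$ is a *visit* if $N_t\ge1$ and a *hit* if $Y_t\ge1$. We write $V_t$ for the indicator of a visit, $\lambda=B\pi_i$ and $q=\Pr(V_t=1)$, so that $\frac12\min\{1,\lambda\}\le q\le\min\{1,\lambda\}$.

**Definition 2.2 (Adam).** Let $0\le\beta_1\le\beta_2=1-1/M$. Starting from $m_0=u_0=0$, and with $0/0=0$,
$$m_t=\beta_1m_{t-1}+g_t,\qquad u_t=\beta_2u_{t-1}+g_t^2,\qquad w_t=w_{t-1}-\eta_t\frac{m_t}{\sqrt{u_t}}.$$

The factors $1-\beta_1$, $1-\beta_2$ and the bias corrections are absorbed in $\eta_t$. The stabilizing constant in the denominator is zero, so $M=1$ gives sign descent.

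### 2.1 Modeling assumptions

**Assumption 2.3.** Fix any constant $K>1$. The momentum and the schedule may depend on $d,B,T,M$ but not on the samples or on $W(0)$, and $0\le\eta_t\le d^K$. The initialization is independent of the samples and is one of the following.

- *Zero:* $W(0)=0$.
- *Random:* every entry has a distribution without atoms, and $d^{-K}\le|w_0|\le1/d$.

With momentum, the relevant step-size is the total distance by which one gradient can move a weight. Let $\rho=\beta_1/\sqrt{\beta_2}$, with $\rho=0$ if $\beta_2=0$, and define
$$h_t=\sum_{s=t}^T\eta_s\rho^{s-t},\qquad \Delta_{t,s}=\eta_s\beta_1^{s-t}\frac{g_t}{\sqrt{u_s}}.$$
Without momentum, $h_t=\eta_t$.

**Proposition 2.4.** *We have $w_s-w_{s-1}=-\sum_{t\le s}\Delta_{t,s}$ and $|\Delta_{t,s}|\le\eta_s\rho^{s-t}|g_t|/\sqrt{u_t}$. In particular, $g_t$ moves the weight by at most $h_t|g_t|/\sqrt{u_t}\le h_tV_t$ in total.*

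*Proof.* Expand $m_s$, and use $u_s\ge\beta_2^{s-t}u_t$ and $u_t\ge g_t^2$. ∎

It follows that $h_t$, $|w_t|$, $|g_t|$ and $u_t$ are bounded by a fixed power of $d$.

**Definition 2.5.** A schedule is *annealed* if there are $\delta_d=o(1/\log d)$ and $\Lambda_d=d^{o(1)}$ such that
$$h_t\le\max\Big\{\delta_d,\ \frac{\Lambda_d}{T}\sum_{s>t}h_s\Big\}\qquad\text{for all }t.$$

The first term allows any step that is small compared with the largest target weight $\pi_1$. This covers the step-sizes $\eta\le\pi_1/T$ that Kunstner and Bach (2025) use for sign descent. The second term allows large steps before a cooldown, as in linear or cosine decay to zero from a peak of at most $(1-\rho)d^{o(1)}$.

### 2.2 Strategy for the analysis

We decide which rows are learned and add up their frequencies. Since $z\sim\log d$, for every fixed $x$,
$$\sum_{i:\ B\pi_i\le d^{-x}}\pi_i\ \longrightarrow\ \min\{1,(1-b-x)_+\}.\tag{1}$$
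Within a row, the initial error is carried by the largest entries. Indeed $\|\pi\|^2\sim\zeta(2)\pi_1^2$, and by dominated convergence
$$\sum_j(\pi_j-\delta)_+^2\sim\|\pi\|^2\qquad\text{if }\delta=o(1/\log d).\tag{2}$$

Throughout, $d$ is large, $L=\log^2d$, and $\kappa>0$ is a small constant that is sent to $0$ after $d\to\infty$. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$. An event holds *with overwhelming probability* if its complement has negligible probability. All error terms are uniform over the rows, entries and times considered.

## 3 Scaling of the batch size and memory

We begin with the error floor, which holds however large $\tau$ is.

**Theorem 3.1 (Error floor).** *Under Assumption 2.3, there is an absolute constant $c>0$ such that the following hold.*

1. *For every annealed schedule, $\liminf r_d\ge1-b-\mu$.*
2. *For sign descent from a random initialization and every schedule, $\liminf r_d\ge1-b$.*
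3. *For every schedule, $\liminf r_d\ge c\,(1-b-\mu)$.*

Call a row *rare* if $\lambda\le d^{-\kappa}/M$. Adam typically forgets each visit to such a row before the next one. A positive weight then moves down by $h_t$ unless the visit is a hit, which is unlikely. The weight can end far above zero only if a large step is not undone by later visits.

To formalize this, fix $\delta\in[1/d,1]$ and let
$$D_t=\sum_{s>t}h_sV_s.$$
A visit $t$ is a *jump* if $h_t>(\delta+D_t)/32$. Let $\mathcal J_i$ be the event that row $i$ has a jump. The next two lemmas, proved in Appendix A, say that learning requires jumps and that jumps damage a rarer row.

**Lemma 3.2 (No learning without jumps).** *Every entry of a rare row $i$ satisfies $\Pr(w_T>2\delta)\le\Pr(\mathcal J_i)+o(1)$.*

**Lemma 3.3 (Cost of jumps).** *There is an absolute constant $c_0>0$ such that every rare row $i\le d/512$ satisfies*
$$\|\pi\|^2\,\mathcal E_{512i}\ \ge\ c_0\,\delta^2\big(\Pr(\mathcal J_i)-o(1)\big).$$
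*For sign descent from a random initialization, the right side can be multiplied by $d$.*

*Proof of Theorem 3.1.* Assume $b+\mu+\kappa<1$. By (1), the rare rows have mass $1-b-\mu-\kappa+o(1)$, and the rows $i>d/512$ have mass $o(1)$. Lemma 3.2 gives, for every rare row,
$$\mathcal E_i\ge\big(1-\Pr(\mathcal J_i)-o(1)\big)\frac{\sum_j(\pi_j-2\delta)_+^2}{\|\pi\|^2}.\tag{3}$$

**Annealed schedules.** Take $\delta=32\delta_d+1/d$. If $\lambda T\le d^{-\kappa}$, the row is visited with probability $o(1)$, so $\Pr(\mathcal J_i)=o(1)$.

Now let $\lambda T\ge d^\kappa$. A jump at $t$ requires $h_t>\delta_d$. For such a $t$, Definition 2.5 gives $h_s\le\bar h:=\frac{\Lambda_d}T\sum_{r>t}h_r$ for all $s\ge t$. Thus $D_t$ is a sum of independent terms in $[0,\bar h]$, with mean $\bar h\,qT/\Lambda_d\ge\bar h\,d^{\kappa/2}$. By Chernoff's bound, $D_t\ge32\bar h\ge32h_t$ with overwhelming probability. A union bound over $t$ again gives $\Pr(\mathcal J_i)=o(1)$.

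The remaining rows have mass at most $2\kappa+o(1)$. By (2) and (3), $\liminf r_d\ge1-b-\mu-3\kappa$.

**Sign descent.** Take $\delta=1/L$. Lemma 3.3 gives $\Pr(\mathcal J_i)\le o(1)+L^2\mathcal E_{512i}/(c_0d)$. Since $\pi_i=512\,\pi_{512i}$, the sum of $\pi_i\Pr(\mathcal J_i)$ over rare rows is $o(1)(1+r_d)$. By (2) and (3), $(1+o(1))\,r_d\ge1-b-\kappa-o(1)$.

**All schedules.** Take $\delta=\pi_1/4$. The term $j=1$ in (3) gives $\mathcal E_i\ge\frac17(1-\Pr(\mathcal J_i))-o(1)$. Lemma 3.3 gives $\mathcal E_{512i}\ge\frac{c_0}{32}\Pr(\mathcal J_i)-o(1)$. Hence $\mathcal E_i+\mathcal E_{512i}\ge c_1-o(1)$ for an absolute $c_1>0$. Multiplying by $\pi_i$ and summing gives $513\,r_d\ge c_1(1-b-\mu-\kappa)-o(1)$. ∎

## 4 Scaling of the number of steps

With exact gradients, halving the step-size of sign descent performs bisection on every entry, so $O(\log d)$ steps suffice. We now show that no schedule can do this when $BT\ll d$. Some tokens then occur once, at a uniformly random time, and that visit moves all $d$ entries of their row. This limits the step-size over the whole run.

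**Theorem 4.1 (Time barrier).** *Under Assumption 2.3, let the initialization be random and let $b+\tau<1$. For every momentum and every schedule,*
$$\liminf_{d\to\infty}r_d\ \ge\ \begin{cases}1&\text{if }2\tau<1+\mu,\\[2pt] 1-b-\min\{\mu,\ 2\tau-1-\mu\}&\text{if }2\tau\ge1+\mu.\end{cases}$$

*Proof.* It suffices to consider those $d$ for which $r_d\le2$. Below, $C$ denotes constants independent of $d$. At the first visit to a row, every entry has $|g_t|\ge d^{-K}$. This is clear if $Y_t=0$, and otherwise follows from $N_t|w_0|\le B/d\le1/2$.

**The steps are small.** The rows with $BT\le i\le2BT$ exist and have mass at least $1/(2z)$. They satisfy $1/(4zT)\le q\le1/(zT)$. For each $t$, such a row is visited at $t$ and at no other time with probability $q(1-q)^{T-1}\ge1/(8zT)$. On this event, each of its entries moves by exactly $\pm h_t$. These events are disjoint, so
$$\frac{d}{16z^2T}\sum_th_t^2\ \le\ \sum_i\pi_i\,\mathrm E\|W_i(T)-W_i(0)\|^2\ \le\ 2\big(r_d+1+o(1)\big)\|\pi\|^2\ \le\ \frac C{z^2}.$$
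Therefore
$$\sum_th_t^2\le CT/d.\tag{4}$$
In particular $\max_th_t$ is polynomially small and the schedule is annealed. Theorem 3.1 gives $\liminf r_d\ge1-b-\mu$.

**Small steps cannot travel far.** Every entry of every row satisfies
$$\sum_t\frac{g_t^2}{u_t}\le\frac{2T}M+C\log d.\tag{5}$$
This is a standard estimate for Adam (see Défossez et al., 2022). It is trivial if $M\le2$. Otherwise, after the first visit $t_0$,
$$\frac{g_t^2}{u_t}=1-\frac{\beta_2u_{t-1}}{u_t}\le\log\frac{u_t}{u_{t-1}}+\frac2M.$$
Summing gives (5), because $u_{t_0}\ge d^{-2K}$ and $u_T$ is polynomially bounded.

Proposition 2.4, the Cauchy–Schwarz inequality, (4) and (5) now give
$$\mathrm E(w_T-w_0)^2\le\mathrm E\Big[\sum_th_t^2V_t\cdot\sum_t\frac{g_t^2}{u_t}\Big]\le C\Big(\frac{qT^2}{dM}+\frac{T\log d}d\Big).$$
If $qT^2/(dM)=O(d^{-\kappa})$, the right side is polynomially small. Then $\mathrm E(w_T-p)^2\ge(p-1/L)_+^2$ for every entry of the row, and $\mathcal E_i\ge1-o(1)$ by (2).

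If $2\tau<1+\mu$, this applies to all rows once $\kappa$ is small. Otherwise it applies to the rows with $\lambda\le d^{-(2\tau-1-\mu)-\kappa}$, and (1) gives $\liminf r_d\ge1-b-(2\tau-1-\mu)$. ∎

## 5 Scaling laws for sign descent and Adam

### 5.1 Choice of the schedule

Both lower bounds are attained without momentum, by a geometric decay from a suitable peak.

**Definition 5.1.** Set $\beta_1=0$ and $\eta_t=\eta\,e^{-Lt/T}$. The *large peak* is $\eta=L^{-9}$ and the *small peak* is $\eta=L^{-9}d^{-1/2}$.

Both schedules are annealed. The small peak saturates (4) up to logarithmic factors.

### 5.2 Matching upper bounds

**Theorem 5.2 (Attainable error).** *Under Assumption 2.3, let $\mu<\tau$.*

1. *If the initialization is zero or $b+\tau>1$, the large peak gives $\limsup r_d\le(1-b-\mu)_+$.*
2. *If $2\tau>1+\mu$, the small peak gives $\limsup r_d\le(1-b-\min\{\mu,2\tau-1-\mu\})_+$.*

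The proof is in Appendix B. Theorems 3.1, 4.1 and 5.2 together give Theorem 1.1. In its second regime the error is not monotone in the memory. It is smallest at $\mu=\tau-\frac12$, that is $M\approx T/\sqrt d$, where it equals $\frac32-b-\tau$.

### 5.3 Comparison with SGD

Define the *sample exponent* of a method as the infimum of $b+\tau$ over its configurations that satisfy $\limsup r_d\le\varepsilon$ for every choice of the permutations.

**Corollary 5.3.** *Let $\varepsilon\in(0,1)$ and let the initialization be random. The sample exponent is $\min\{1,\frac32-\varepsilon\}$ for both Adam and sign descent. It is $1-\varepsilon$ for SGD, and no algorithm has a smaller one.*

*Proof.* If $b+\tau<1$, Theorem 4.1 gives $\liminf r_d\ge\min\{1,\frac32-b-\tau\}$ for every $\mu$, since $\min\{\mu,2\tau-1-\mu\}\le\tau-\frac12$. Conversely, by Theorem 5.2, sign descent reaches error $\varepsilon$ with $b=1-\varepsilon$ and any $\tau>\min\{\varepsilon,\frac12\}$.

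For SGD take $B=1$ and step-size $\gamma=L^{-2}$. A visit maps the squared error $x$ of a row to at most $(1-\gamma)x+\gamma^2$ in expectation. Hence $\mathcal E_i\le(1-\gamma\pi_i)^T+o(1)$, and $\limsup r_d\le(1-\tau)_+$ by (1).

The last claim is the missing-mass argument of Hutter (2021). Draw the permutations independently and uniformly. If row $i$ is never visited, any estimate of $P_i$ has expected squared error at least $\|\pi\|^2-1/d$. Each row with $\lambda T\le d^{-\kappa}$ is unvisited with probability $1-o(1)$. By (1), some choice of permutations gives $\liminf r_d\ge1-b-\tau$. ∎

## 6 Conclusion

On the Zipfian bigram model, the advantage of sign descent over gradient descent has to be bought with large batches. Adam can substitute memory for batch size, at the rate given by the token half-life rule. From a random initialization, a schedule removes the factor $\sqrt d$ only when the run is long enough to cover the vocabulary.

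Our results have limitations. For schedules that are not annealed, we obtain the floor only up to a small constant factor when the initialization is zero, or when $\mu>0$ and $b+\tau\ge1$. We do not resolve the boundaries between regimes, and the upper bounds assume a memory shorter than the run. The lower bounds rely on scale invariance, so they do not cover a stabilizing constant large enough to turn Adam into SGD on rare tokens. Other Zipf exponents and the cross-entropy loss are not treated. Finally, the results are asymptotic, and the logarithmic factors in our schedules are not meant as practical settings.

# Supplementary Material

- Appendix A proves Lemmas 3.2 and 3.3.
- Appendix B proves Theorem 5.2.

In both appendices $\ell=\lceil ML\rceil$, so that $\beta_2^\ell\le e^{-L}$ and $\rho^\ell\le e^{-L/2}$ are negligible.

## A Proofs for the error floor

### A.1 Isolated and crowded visits

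A visit $t$ is *isolated* if the row has no other visit in $[t-\ell,t+\ell]$, and *crowded* otherwise. Let $C_t$ be the indicator of a crowded visit and $A_t$ the indicator of a hit.

**Lemma A.1 (Isolated visits are sign steps).** *For every $t$, the sum $\sum_{s\ge t+\ell}|\Delta_{t,s}|$ is negligible. If $t$ is an isolated visit and $|g_t|\ge1/d$, then $\sum_{s\ge t}\Delta_{t,s}=\operatorname{sign}(g_t)\,h_t$ up to a negligible error.*

*Proof.* The first claim follows from Proposition 2.4. If $t$ is isolated, then for $t\le s\le t+\ell$,
$$\Delta_{t,s}=\eta_s\rho^{s-t}\frac{g_t}{\sqrt{g_t^2+\beta_2u_{t-1}}}.$$
Here $u_{t-1}$ is at most $\beta_2^\ell$ times a power of $d$, so the fraction differs negligibly from $\operatorname{sign}(g_t)$. The terms of $h_t$ with $s>t+\ell$ have a negligible sum. ∎

**Lemma A.2 (Crowded visits carry little weight).** *In a rare row, $Z=\sum_sh_sC_s/(\delta+D_{s-1})$ satisfies $\mathrm EZ=o(1)$.*

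*Proof.* Let $F_s=h_sV_s/(\delta+D_{s-1})$. For $s'\ne s$, $F_s$ is nonincreasing in $V_{s'}$, so independence of the visits gives $\mathrm E[V_{s'}F_s]\le q\,\mathrm EF_s$. Also $F_s\le\log\frac{\delta+D_{s-1}}{\delta+D_s}$, so $\sum_sF_s=O(\log d)$. Since $C_s\le V_s\sum_{0<|s'-s|\le\ell}V_{s'}$, we get $\mathrm EZ=O(\ell q\log d)=o(1)$. ∎

### A.2 Proof of Lemma 3.2

**The last excursion.** Let $\sigma$ be the last time with $w_\sigma\le\delta$. It exists because $w_0\le1/d$, and we may assume $\sigma<T$. By Lemma A.1, the gradients at times up to $\sigma+1-\ell$ contribute negligibly to $w_T-w_\sigma$. If there is no later visit, then $w_T\le2\delta$.

Otherwise let $t$ be the first visit after $\sigma+1-\ell$. Every visit $s\ge t$ contributes at most $h_s$. If a visit $s>t$ is isolated, then $s>t+\ell>\sigma+1$, so $w_{s-1}>\delta$. If it is also not a hit, then $g_s\ge1/d$, and it contributes $-h_s$ up to a negligible error. Hence, up to a negligible error,
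$$w_T\le\delta+h_t-D_t+2\sum_{s>t}h_sA_s+2\sum_{s>t}h_sC_s.\tag{6}$$

**Crowded visits.** We have $\sum_{s>t}h_sC_s\le Z(\delta+D_t)$ for all $t$. By Lemma A.2, $Z\le1/8$ with probability $1-o(1)$.

**Hits.** Condition on a sequence of visits with no jump. The $A_s$ are then independent, and a visit is a hit with probability at most $\lambda p/q\le2\pi_1$. For $R\in\{2\delta,4\delta,8\delta,\dots\}$, let $t_R$ be the first $t\ge0$ with $\delta+D_t\le R$, and let $X_R=\sum_{s>t_R}h_sA_s$. Its mean is at most $2\pi_1R$. Its terms are at most $R/32$, because there is no jump.

For independent terms in $[0,\bar h]$ whose sum $X$ has mean at most $m<x$, Chernoff's bound states that $\Pr(X\ge x)\le(em/x)^{x/\bar h}$. Thus
$$\Pr(X_R\ge R/16)\le(32e\pi_1)^2=O(\log^{-2}d).$$
Only $O(\log d)$ values of $R$ are needed to reach $\delta+D_0$. With probability $1-o(1)$, all of them have $X_R<R/16$. For any $t$, the smallest $R\ge\delta+D_t$ is at most $2(\delta+D_t)$, and so $\sum_{s>t}h_sA_s\le X_R\le(\delta+D_t)/8$.

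**Combining the bounds.** Outside $\mathcal J_i$ and an event of probability $o(1)$, the right side of (6) is at most
$$\delta-D_t+\Big(\frac1{32}+\frac12\Big)(\delta+D_t)\le\frac{49}{32}\,\delta.$$
Therefore $w_T\le2\delta$. ∎

### A.3 Proof of Lemma 3.3

**Thinning.** Let $i'=512i$, let $q'$ be its visit probability, and let $\vartheta=q'/q\in[2^{-10},2^{-8}]$. We generate the data of row $i'$ from three independent i.i.d. sequences:

- indicators $V_s$ with mean $q$;
- indicators $U_s$ with mean $\vartheta$;
- batches $\mathcal B_s$, conditioned to visit row $i'$.

Row $i'$ receives $\mathcal B_s$ if $V_sU_s=1$ and is otherwise not visited. This gives the correct law. We define $D_t$, $Z$ and $\mathcal J_i$ from $V$, which has the law of the visits to row $i$.

A crowded jump would contribute more than $1/33$ to $Z$. By Lemma A.2, $V$ therefore has an isolated jump with probability at least $\Pr(\mathcal J_i)-o(1)$. Condition on such a $V$ and fix an isolated jump $t$.

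**An entry that responds.** Let $y=W_{i'}(t-1)$, and let $\tilde g$ be the gradient that $\mathcal B_t$ would produce at $y$. With probability $1-o(1)$, the batch contains exactly one pair $(i',k)$ from this row, and then $\tilde g=y-\mathbf e_k$. Given $y$, the inequality $\|y-\mathbf e_k\|_\infty<1/2$ holds for at most one $k$, which has probability at most $\pi_1$. So with probability $1-o(1)$ there is a $j$ with $|\tilde g_j|\ge1/2$. Take the first such $j$.

**Later visits cannot repair it.** The variable $D'=\sum_{s>t}h_sV_sU_s$ is independent of $(y,\mathcal B_t,U_t)$. Its mean is $\vartheta D_t\le h_t/8$, so $D'\le h_t/4$ with probability at least $1/2$. By Lemma A.1 and Proposition 2.4, up to a negligible error,
$$\big|W_{i'j}(T)-y_j+U_t\operatorname{sign}(\tilde g_j)h_t\big|\le D'.\tag{7}$$
For at least one of the two values of $U_t$, the point $y_j-U_t\operatorname{sign}(\tilde g_j)h_t$ is at distance at least $h_t/2$ from $P_{i'j}$. The variable $U_t$ is independent of $(y,\mathcal B_t)$ and takes each value with probability at least $\vartheta$. Since $h_t>\delta/32$, with conditional probability at least $\vartheta/3$ we have
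$$|W_{i'j}(T)-P_{i'j}|\ge\delta/129.$$
This proves the first claim.

**Sign descent.** For every $j$, the difference $y_j-W_{i'j}(0)$ lies in a fixed finite set, and so does the empirical frequency of $j$ in row $i'$ of $\mathcal B_t$. A random initialization has no atoms, so almost surely $\tilde g_j\ne0$ for all $j$. For sign descent, (7) then holds for every $j$. Applying the preceding argument to each entry and summing gives the factor $d$. ∎

## B Proofs for the upper bound

We use the schedules of Definition 5.1 and assume $\mu<\tau$. Fix an entry and write
$$x_t=w_t-p,\qquad \phi_t=\operatorname{sign}(x_{t-1})\frac{g_t}{\sqrt{u_t}}\in[-1,1].$$
If $|x_{t-1}|>\eta_t$, then $|x_t|=|x_{t-1}|-\eta_t\phi_t$. Let $\mathrm E_{t-1}$ denote expectation given the past. Given the past, $g_t/\sqrt{u_t}=f(g_t)$, where
$$f(g)=\frac g{\sqrt{v+g^2}},\qquad v=\beta_2u_{t-1}.$$
The function $f$ is odd and nondecreasing, and $f(g)/g$ is nonincreasing for $g>0$.

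### B.1 A drift inequality

**Lemma B.1.** *Let $\theta\in(0,1]$. Let $G_r$ be events, each determined before step $r$, on which $\mathrm E_{r-1}\phi_r\ge\theta\,\mathrm E_{r-1}|\phi_r|$. With overwhelming probability, the following holds for all $1\le s\le t\le T$. If $G_r$ holds and $|x_{r-1}|>\eta_r$ for all $r\in(s,t]$, then*
$$|x_t|\le|x_s|+\frac{L\eta_s}\theta-\frac14\sum_{r=s+1}^t\eta_r\big(\theta|\phi_r|+\mathrm E_{r-1}\phi_r\big).$$

*Proof.* Let $\psi_r=\mathbf 1_{G_r}\phi_r$, $\bar\psi_r=\mathrm E_{r-1}\psi_r\ge0$ and $\chi_r=\psi_r-\frac\theta4|\psi_r|$. Then $\mathrm E_{r-1}\chi_r\ge\frac34\bar\psi_r$ and $\mathrm E_{r-1}\chi_r^2\le2\bar\psi_r/\theta$. Put $c_r=\theta\eta_r/(4\eta_s)\le\theta/4$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathrm E_{r-1}e^{-c_r\chi_r}\le e^{-c_r\bar\psi_r/4}.$$
Thus $\exp\big(-\sum_{r=s+1}^tc_r(\chi_r-\bar\psi_r/4)\big)$ has mean at most $1$. It exceeds $e^{L/4}$ with probability at most $e^{-L/4}$. Take a union bound over $s,t$ and rearrange. ∎

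### B.2 No row has a large error

**Lemma B.2 (Confinement).** *Let $a=p+1/d$ if $\lambda\le1$, and $a=8p+1/d$ otherwise. With overwhelming probability:*

1. *$|x_t|\le a+7L\eta$ for all $t$;*
2. *if $qT\ge L^5$, then $|x_T|\le a+1/d$.*

*Proof.* **Drift.** We claim that Lemma B.1 applies with $G_t=\{|x_{t-1}|>a\}$ and $\theta=1/5$. Dropping time indices, it suffices to show $\mathrm E\phi_-\le\frac23\mathrm E\phi_+$ for the negative and positive parts of $\phi$.

If $x<-a$, then $w<0$, so $g\le0$ and $\phi\ge0$. Now let $x>a$. When $N\ge1$,
$$\phi_-\le f(Y)\mathbf 1\{Y>Nw\}\le f(Nw)\frac Y{Nw},\qquad\text{so}\qquad\mathrm E\phi_-\le\frac pw\,\mathrm Ef(Nw).$$
If $\lambda>1$, then $p/w\le1/9$. Given $N$, Markov's inequality gives $Y\le Nw/2$ with probability at least $7/9$. Hence $\mathrm E\phi_+\ge\frac7{18}\mathrm Ef(Nw)$.

If $\lambda\le1$, then $p/w\le1/2$. Keeping only the event $Y=0$,
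$$\mathrm E\phi_+\ge\mathrm E[f(Nw)(1-Np)]\ge\mathrm Ef(Nw)-pf(w)\,\mathrm EN^2\ge(1-4p)\,\mathrm Ef(Nw),$$
where we used $\mathrm EN^2\le4q$ and $\mathrm Ef(Nw)\ge qf(w)$. Since $p\le\pi_1\to0$, the claim holds in both cases.

**First bound.** Given $t\ge1$, let $s\le t$ be the last time with $|x_{s-1}|\le a+\eta_s$. It exists because $|x_0|\le a$. Then $|x_s|\le a+2\eta_s$, and Lemma B.1 gives
$$|x_t|\le a+7L\eta_s-\frac1{20}\sum_{r=s+1}^t\eta_r|\phi_r|.\tag{8}$$

**Second bound.** Take $t=T$ in (8). If $s\ge T/2$, then $\eta_s$ is negligible and we are done. Suppose $s<T/2$.

Call a visit $r$ *typical* if $|Y_r/N_r-p|\le a-1/d$. Each step is a typical visit with probability at least $q/2$, independently of the others. For $\lambda>1$ this follows from Markov's inequality, and for $\lambda\le1$ it holds because every visit without a hit is typical. With overwhelming probability, any $\lceil L/q\rceil$ consecutive steps contain a typical visit.

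Consider a window $(k,k+\ell+\lceil L/q\rceil]$ inside $(s,T]$. It contains a typical visit $r>k+\ell$. There $|x_{r-1}|>a$, so $u_r\ge g_r^2\ge d^{-2}$. Using $u_r\ge\beta_2^{r-n}u_n$,
$$\sum_{n=k+1}^r|\phi_n|\ \ge\ \sum_{n=k+1}^r\frac{g_n^2}{u_n}\ \ge\ \sum_{n=k+1}^r\frac{\beta_2^{r-n}g_n^2}{u_r}\ =\ 1-\frac{\beta_2^{r-k}u_k}{u_r}\ \ge\ \frac12.$$
Both $T/M$ and $qT$ are at least $L^5$, so $(s,s+T/L]$ contains at least $L^2$ disjoint windows. On this interval $\eta_r\ge\eta_s/e$. The subtracted term in (8) is therefore at least $L^2\eta_s/(40e)\ge7L\eta_s$, and $|x_T|\le a$. ∎

**Lemma B.3 (Row errors).** *In both cases of Theorem 5.2, every row has $\mathcal E_i\le64+o(1)$, and every row with $\lambda\le1$ has $\mathcal E_i\le1+o(1)$. The entries with $p<1/L$ contribute $o(1)$ to $\mathcal E_i$.*

*Proof.* The iterates are polynomially bounded, so events of negligible probability can be ignored. Recall that $\|\pi\|^2\asymp1/L$, and note that $\sum_{j:\pi_j<1/L}\pi_j^2=o(1/L)$. It thus suffices to bound $|x_T|$ by $p$ if $\lambda\le1$, or by $8p$ otherwise, plus a remainder whose expected squares sum to $o(1/L)$ over the row.

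For the small peak, this follows from the first part of Lemma B.2, since $d\,(1/d+7L\eta)^2=o(1/L)$. For the large peak, it follows from the second part whenever $qT\ge L^5$. If $b+\tau>1$, this covers every row.

It remains to treat the zero initialization and the rows with $qT<L^5$. Let $n=\sum_tN_t$, a binomial variable with mean at most $2L^5$. An entry stays at zero until its first hit. So at most $n$ entries move, each by at most $\eta n$, and
$$\mathrm E\|W_i(T)\|^2\le\eta^2\,\mathrm En^3=O(L^{-3}).$$
The bound $|x_T|\le p+|w_T|$ finishes the proof. ∎

### B.3 Frequent rows are learned

**Lemma B.4 (Learning).** *Suppose that $\lambda\ge d^\kappa$ or $d^\kappa/M\le\lambda\le1$, and that*
$$\eta T\sqrt{\min\{1,\lambda\}/M}\ge L^5.\tag{9}$$
*Then every entry with $p\ge1/L$ satisfies $|x_T|\le2L^{-2}$ with overwhelming probability.*

*Proof.* Let $a=L^{-2}$. By Lemma B.2 we may assume $|w_t|\le1/2$ for all $t$, so that $|g_t|\le2N_t$. Since $\mu<\tau$, we have $\sum_{t>\lceil M\rceil}\eta_t\ge\eta T/(4L)$.

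**For $\lambda\ge d^\kappa$.** With overwhelming probability, every step has $\lambda/2\le N_t\le2\lambda$ and $|Y_t/N_t-p|\le a/2$. Then $u_t\le16M\lambda^2$, and $|x_{t-1}|>a$ implies $\phi_t\ge a/(16\sqrt M)$. Hence
$$|x_t|\le\max\Big\{a+\eta,\ |x_{t-1}|-\frac{a\,\eta_t}{16\sqrt M}\Big\}.$$
By (9), the decrements sum to more than $1$, so $|x_T|\le a+\eta\le2a$.

**For $d^\kappa/M\le\lambda\le1$.** By Chernoff's bound, the following hold with overwhelming probability:

- every $N_t$ is at most $L$;
- any $\lceil M\rceil$ consecutive steps have $\sum N_t\le3\lambda M$;
- any $\lceil M\rceil$ consecutive steps include at least $\lambda Mp/6$ with $N_t=Y_t=1$.

At the steps in the last item, $|g_t|\ge1/2$. Since $\beta_2^{\lceil M\rceil}\to1/e$, it follows that for all $t>\lceil M\rceil$,
$$\lambda M/L^2\le v=\beta_2u_{t-1}\le\lambda ML^2.\tag{10}$$

Let $G_t$ be the event that (10) holds, $|w_{t-1}|\le1/2$ and $|x_{t-1}|>a$. We have $|f(g)-g/\sqrt v|\le|g|^3/(2v^{3/2})$, $\mathrm E_{t-1}g_t=\lambda x_{t-1}$ and $\mathrm EN_t^3\le5\lambda$. So on $G_t$,
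$$\mathrm E_{t-1}\phi_t\ge\frac\lambda{\sqrt v}\Big(a-\frac{20}v\Big)\ge\frac{\lambda a}{2\sqrt v}\ge\frac{\sqrt{\lambda/M}}{2L^3},\qquad\mathrm E_{t-1}|\phi_t|\le\frac{2\lambda}{\sqrt v}.$$
Lemma B.1 therefore applies with $\theta=a/4$.

If $|x_{t-1}|>a$ held for all $t>\lceil M\rceil$, that lemma and (9) would give $|x_T|\le1+4L^3\eta-L/32<0$, which is impossible. So there is a last $s>\lceil M\rceil$ with $|x_{s-1}|\le a$. Applying the lemma from $s$ gives $|x_T|\le a+\eta+4L^3\eta\le2a$. ∎

### B.4 Proof of Theorem 5.2

In the first case let $\nu=\mu$. In the second let $\nu=\min\{\mu,2\tau-1-\mu\}$ and take $\kappa<2\tau-1-\mu$. The rows with $1<\lambda<d^\kappa$ have mass at most $\kappa+o(1)$. By Lemma B.3 they contribute at most $64\kappa+o(1)$ to $r_d$.

Consider any other row with $\lambda\ge d^{\kappa-\nu}$, which implies $\lambda\ge d^\kappa/M$. The left side of (9) is at least $L^{-9}T/M$ for the large peak and at least $L^{-9}d^{\kappa/2}$ for the small peak, so Lemma B.4 applies. At most $L$ entries have $p\ge1/L$, and their total expected squared error is $O(L^{-3})=o(\|\pi\|^2)$. By Lemma B.3 the other entries also contribute $o(1)$, so $\mathcal E_i=o(1)$.

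The remaining rows have $\lambda\le1$ and $\lambda<d^{\kappa-\nu}$, and they satisfy $\mathcal E_i\le1+o(1)$ by Lemma B.3. By (1),
$$\limsup_{d\to\infty}r_d\le(1-b-\nu+\kappa)_++64\kappa.$$
Letting $\kappa\to0$ completes the proof. ∎
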